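\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Regret}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\mucb}{\texttt{mUCB}\xspace}
\newcommand{\mmucb}{\texttt{mmUCB}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Latent Bandit Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{latent bandit}, an agent holds one reward model for each state in a finite set $\Sset$ and does not know which state it faces. Hong et al.\ (2020) showed that their optimistic algorithm \mucb has regret at most $3|\Sset| + 2\sigma\sqrt{6|\Sset| n\log n}$, and extended this bound to misspecified models. We give one short proof of both theorems. It rests on a deterministic inequality: as long as the true state has not been rejected, the realized regret is controlled by the statistics that the algorithm already tests. No confidence bounds on actions are needed, and no concentration for the wrong states. The argument also halves the leading constant, and an example shows that the new constant cannot be lowered for this algorithm.
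\end{abstract}

\section{Introduction}

A recommender that meets a new user often has a good model of each \emph{type} of user, learned from logged data, and has only to find out which type it is serving. \emph{Latent bandits} \citep{maillard14} formalize this task. The type is a hidden state, and the aim is for regret to grow with the number of states, however many actions there are.

Hong et al.\ \citep{hong20} achieve this for arbitrary contexts and reward models. Their algorithm follows the state that promises the highest reward, and rejects a state once the rewards collected under it fall too far below its promises. Their analysis first builds an event on which the accumulated noise of every state, in every round, is small in both directions. It then decomposes the regret through upper confidence bounds (UCBs) on the actions. Finally, it uses the event to convert each state's test statistic, which involves realized rewards, into a bound on mean rewards.

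This conversion can be skipped. Expected regret does not change when the mean rewards of the chosen actions are replaced by their realized rewards, a fact used for Thompson sampling in \citep{hong22}. For \mucb, optimism compares this \emph{realized regret} directly with the test statistics, on every sample path. The tests miss one round per state, and the Cauchy--Schwarz step that adds up the test thresholds handles those rounds too. Only one tail estimate remains, for the rejection of the true state.

Our contribution is a complete proof along these lines. Sections~\ref{sec:problem} and~\ref{sec:algorithms} recall the setting and the algorithms. In Section~\ref{sec:analysis}, we recover Theorems 1 and 2 of \citep{hong20} under their assumptions, with half the leading constant, and show that this constant is tight. Appendix~\ref{sec:proofs} completes the proofs, using only the inequalities of Markov, Jensen, and Cauchy--Schwarz.

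\section{Problem Formulation}
\label{sec:problem}

Our notation follows \citep{hong20}. There are actions $\Aset = [K]$, contexts $\Xset$, and finitely many latent states $\Sset$. Under model parameters $\theta$, action $a$ has mean reward $\mu(a,x,s,\theta)$ in context $x$ and state $s$. The true state $s_*$ and true parameters $\theta_*$ are fixed and arbitrary. Before the first round, the agent receives a possibly random estimate $\htheta$. We abbreviate
\[
\mu(a,x) = \mu(a,x,s_*,\theta_*), \qquad \hmu(a,x,s) = \mu(a,x,s,\htheta).
\]

In round $t \in [n]$, the agent sees a context $X_t$, which may depend on the past in any way. It selects a state $B_t$ and an action $A_t$, and receives a reward $R_t$. With $A_{t,*}$ a maximizer of $\mu(\cdot,X_t)$, the \emph{suboptimality} and the \emph{noise} of the round are
\[
\Delta_t = \mu(A_{t,*},X_t) - \mu(A_t,X_t), \qquad Z_t = \mu(A_t,X_t) - R_t .
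\]
The \emph{expected $n$-round regret} is $\Regret(n;s_*,\theta_*) = \E\left[\sum_{t=1}^n \Delta_t\right]$.

We make the two assumptions of \citep{hong20}. First, $\Delta_t \le 1$. Second, the noise is $\sigma^2$-sub-Gaussian. That is, if $\F_t$ is generated by $\htheta$ and everything that precedes $R_t$, including $X_t$, $B_t$, and $A_t$, then\footnote{This is the standard definition. It is printed in \citep{hong20} for one sign of $\lambda$, and their Lemma 1 uses it for both.}
\begin{equation}
\label{eq:subgaussian}
\E\left[e^{\lambda Z_t} \mid \F_t\right] \le e^{\lambda^2\sigma^2/2} \qquad \text{for all } \lambda \in \mathbb{R}.
\end{equation}
Expanding at $\lambda = 0$ gives $\E[Z_t \mid \F_t] = 0$ and $\E[Z_t^2 \mid \F_t] \le \sigma^2$. Neither the rewards nor the predictions $\hmu$ have to be bounded.

\section{Algorithms}
\label{sec:algorithms}

Algorithm~\ref{alg:ucb} restates both UCB algorithms of \citep{hong20}. With tolerance $\varepsilon = 0$ it is \mucb, which is meant for a perfect model. With $\varepsilon > 0$ it is \mmucb, which allows for model error. The quantity $D_t$ is the amount by which the reward falls short of the prediction, beyond the tolerance, and $G_t(s)$ is the total shortfall charged to state $s$. Ties are broken arbitrarily. If $C_t$ is empty, any state and action may be selected.

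\begin{algorithm}[ht]
\caption{\mucb and \mmucb \citep{hong20}}
\label{alg:ucb}
\begin{algorithmic}[1]
\State \textbf{Input:} estimate $\htheta$, tolerance $\varepsilon \ge 0$, threshold $c = \sigma\sqrt{6\log n}$
\For{$t = 1,\dots,n$}
  \State $N_t(s) \gets \sum_{\ell<t}\ind{B_\ell = s}$ and $G_t(s) \gets \sum_{\ell<t}\ind{B_\ell = s}\,D_\ell$ for all $s \in \Sset$
  \State $C_t \gets \{s \in \Sset : G_t(s) \le c\sqrt{N_t(s)}\}$
  \State Select $(B_t,A_t) \in \arg\max_{s\in C_t,\,a\in\Aset}\hmu(a,X_t,s)$
  \State Observe $R_t$ and set $D_t \gets \hmu(A_t,X_t,B_t) - \varepsilon - R_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}
\label{sec:analysis}

We treat the two algorithms together. Call $\htheta$ \emph{accurate} if
\[
|\hmu(a,x,s_*) - \mu(a,x)| \le \varepsilon \qquad \text{for all } a \in \Aset,\ x \in \Xset .
\]
This condition involves the true state only.

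\subsection{Regret Decomposition}

Let $T$ be the largest $t \le n$ with $s_* \in C_1\cap\dots\cap C_t$. It exists because $C_1 = \Sset$. The event $\{t \le T\}$ belongs to $\F_t$, so $\E[\ind{t\le T}Z_t] = 0$ for each $t$. Each round after $T$ costs at most $1$. Hence
\begin{equation}
\label{eq:decomposition}
\Regret(n;s_*,\theta_*) \le \E\left[\sum_{t=1}^{T}(\Delta_t + Z_t)\right] + n\,\Prob(T<n).
\end{equation}
The summand $\Delta_t + Z_t = \mu(A_{t,*},X_t) - R_t$ is the realized regret of round $t$.

\subsection{Key Steps in the Proof}

For an accurate model, each term of \eqref{eq:decomposition} takes one step.

\textbf{Step 1: The tests bound the realized regret (Lemma~\ref{lem:path}).}
Up to round $T$, optimism gives $\Delta_t + Z_t \le D_t + 2\varepsilon$. When a state is selected for the last time, it has just passed a test that caps the sum of all its earlier $D_t$. This leaves at most $|\Sset|$ rounds. Their noise need not have mean zero, since an unlucky reward can be the reason that a selection is the last. However, \emph{any} $|\Sset|$ of the $Z_t$ sum to at most $(|\Sset|\sum_t Z_t^2)^{1/2}$. No probability is used in this step.

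\textbf{Step 2: The true state is rarely rejected (Lemma~\ref{lem:true}).}
A one-sided Chernoff bound for the single statistic $G_t(s_*)$ gives $\Prob(T<n) \le 1/n$.

\subsection{Regret Bounds}

We begin with a perfect model.

\begin{theorem}
\label{thm:perfect}
If $\htheta = \theta_*$, then for every $s_*$ and $\theta_*$, \mucb satisfies
\[
\Regret(n;s_*,\theta_*) \le |\Sset| + 1 + \sigma\sqrt{|\Sset|n}\,\bigl(\sqrt{6\log n} + 1\bigr).
\]
\end{theorem}

This is the case $\varepsilon = \delta = 0$ of the bound for misspecified models.

\begin{theorem}
\label{thm:misspecified}
Let $\varepsilon,\delta \ge 0$, and let $\htheta$ be accurate with probability at least $1-\delta$. Then \mmucb satisfies
\[
\Regret(n;s_*,\theta_*) \le n\delta + 2n\varepsilon + |\Sset| + 1 + \sigma\sqrt{|\Sset|n}\,\bigl(\sqrt{6\log n} + 1\bigr).
\]
\end{theorem}

For $n \ge 2$ we have $1 \le \sqrt{6\log n}$, and for $n = 1$ the regret is at most $1$. So for all $n$,
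\[
\Regret(n;s_*,\theta_*) \le n\delta + 3|\Sset| + 2n\varepsilon + 2\sigma\sqrt{6|\Sset|n\log n}.
\]
This is Theorem 2 of \citep{hong20}, which assumes accuracy at every state, and with $\varepsilon=\delta=0$ it is their Theorem 1.

In the original proof, one copy of $\sigma\sqrt{6|\Sset|n\log n}$ comes from the test thresholds and the other from concentration for every state. We have removed the second copy. The first is regret that the algorithm can really incur.

\begin{proposition}
\label{prop:tight}
Let $\sigma>0$ and $K \ge |\Sset| \ge 2$. For every sufficiently large $n$, there is an instance with a perfect model and rewards in $[0,1]$ on which the regret of \mucb equals $\sigma\sqrt{6(|\Sset|-1)\,n\log n}$.
\end{proposition}

The ratio of this value to the bound in Theorem~\ref{thm:perfect} tends to $\sqrt{1-1/|\Sset|}$ as $n\to\infty$. Thus no leading constant below $\sqrt6$ is valid for all $|\Sset|$.

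\section{Related Work}

\textbf{Latent bandits.}
Optimism over finitely many known models was studied by Azar et al.\ \citep{azar13} and by Maillard and Mannor \citep{maillard14}. The algorithms and theorems considered here are due to Hong et al.\ \citep{hong20}. We keep three ideas from their proof: optimism while the true state survives, reading each test at the last selection of its state and then applying Cauchy--Schwarz, and a union bound over rounds and counts. We drop the UCB decomposition, which comes from Russo and Van Roy \citep{russo14}, and the two-sided concentration event over all states. Later work lets the state change over time \citep{hong20b}, again using the UCB decomposition, or replaces known means with known orderings of the actions \citep{carlsson26}.

\textbf{Thompson sampling.}
The argument closest to ours is the analysis of Thompson sampling with a mixture prior outlined in \citep[Section 4.1]{hong22}. It already exchanges mean rewards for realized rewards under the expectation, and sums statistics like $G_t(s)$. That idea is theirs. Their outline concerns Bayes regret, takes means in $[0,1]$, and charges a constant for the last selection of each state. Lemma~\ref{lem:path} is a pathwise statement about the optimistic algorithm, needs only $\Delta_t\le1$, and accounts for the biased and unbounded noise of the last selections. We do not revisit the Thompson sampling corollaries of \citep{hong20}. For later analyses of that algorithm, see \citep{hong22,neu22}.

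\textbf{Stopped random walks.}
The cancellation of noise in \eqref{eq:decomposition} is the argument behind Wald's identity, and the last selection of a state plays the role of an overshoot \citep{lorden70}. Bounding the final increment of a stopped walk through the sum of all squared increments is a standard device in that field \citep{gut09}.

\section{Conclusions}

The regret bounds of \mucb and \mmucb follow from one deterministic inequality and one Chernoff bound. The wrong states need no statistical analysis, because the algorithm's own test limits the reward that they can lose. Sub-Gaussian tails serve only to protect the true state, and the rest of the proof uses just the mean and variance of the noise.

\appendix

\section{Proofs}
\label{sec:proofs}

In both lemmas, $\htheta$ is fixed and accurate.

\begin{lemma}
\label{lem:path}
For every sequence of contexts and rewards,
\[
\sum_{t=1}^{T}(\Delta_t + Z_t) \le 2n\varepsilon + c\sqrt{|\Sset|n} + |\Sset| + \Bigl(|\Sset|\sum_{t=1}^n Z_t^2\Bigr)^{1/2}.
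\]
\end{lemma}

\begin{proof}
For $t\le T$, the pair $(s_*,A_{t,*})$ is available to the algorithm. So $B_t\in C_t$ and
\[
\Delta_t + Z_t \le \hmu(A_{t,*},X_t,s_*) + \varepsilon - R_t \le \hmu(A_t,X_t,B_t) + \varepsilon - R_t = D_t + 2\varepsilon .
\]
For each state selected in rounds $1,\dots,T$, take the last of these rounds in which it is selected. Call the resulting set of rounds $L$, so that $|L|\le|\Sset|$. Grouping the other rounds by state gives $\sum_{t\in[T]\setminus L}D_t = \sum_{t\in L}G_t(B_t)$ and $\sum_{t\in L}N_t(B_t) = T - |L| \le n$. Therefore
\[
\sum_{t=1}^{T}(\Delta_t + Z_t)
\le 2n\varepsilon + \sum_{t\in L}\bigl(G_t(B_t) + \Delta_t + Z_t\bigr)
\le 2n\varepsilon + \sum_{t\in L}\bigl(c\sqrt{N_t(B_t)} + 1 + Z_t\bigr),
\]
where the second inequality uses $B_t\in C_t$ and $\Delta_t\le1$. Now apply Cauchy--Schwarz to $\sum_{t\in L}\sqrt{N_t(B_t)}$ and to $\sum_{t\in L}Z_t$.
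\end{proof}

\begin{lemma}
\label{lem:true}
$\Prob(T<n)\le 1/n$.
\end{lemma}

\begin{proof}
By accuracy, $D_\ell\le Z_\ell$ whenever $B_\ell=s_*$. This settles the case $\sigma=0$, so let $\sigma>0$. Fix $1\le k<t\le n$ and put $\lambda = c/(\sigma^2\sqrt{k})$. Since $B_\ell$ is $\F_\ell$-measurable, applying \eqref{eq:subgaussian} in rounds $\ell = t-1,\dots,1$ in turn gives
\[
\E\left[\exp\bigl(\lambda G_t(s_*) - \lambda^2\sigma^2N_t(s_*)/2\bigr)\right]\le 1 .
\]
On the event $\{s_*\notin C_t,\ N_t(s_*)=k\}$, the exponent exceeds $c^2/(2\sigma^2) = 3\log n$. By Markov's inequality, this event has probability at most $n^{-3}$. A state with $N_t(s)=0$ lies in $C_t$, so these events cover $\{T<n\}$, and there are fewer than $n^2$ of them.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:perfect} and~\ref{thm:misspecified}}

Condition on $\htheta$. This preserves \eqref{eq:subgaussian}, because $\htheta$ is $\F_1$-measurable. If $\htheta$ is accurate, insert the two lemmas into \eqref{eq:decomposition}. By Jensen's inequality, $\E[(\sum_{t=1}^n Z_t^2)^{1/2}]\le\sigma\sqrt n$, so the conditional regret is at most
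\[
2n\varepsilon + (c+\sigma)\sqrt{|\Sset|n} + |\Sset| + 1 .
\]
With probability at most $\delta$, the estimate is not accurate, and then the regret is at most $n$. Substituting $c=\sigma\sqrt{6\log n}$ proves Theorem~\ref{thm:misspecified}, and taking $\varepsilon=\delta=0$ proves Theorem~\ref{thm:perfect}. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

Let $m=|\Sset|-1$, $u=c\sqrt{m/n}$, and $v=c\sqrt{m/(n-1)}$. Then $0<u<v\le1$ for large $n$. Use a single context and deterministic rewards, which satisfy \eqref{eq:subgaussian}. Give each state its own action. In state $s_*$ that action pays $u$, and in each of the $m$ wrong states it pays $v$. In every state, all other actions pay $0$.

Here $G_t(s_*)=0$, so $C_t$ is never empty. Whenever \mucb selects a wrong state $s$, it plays the action of $s$, predicts $v$, and receives $0$. Thus $G_t(s)=vN_t(s)$, and $s\in C_t$ exactly when $N_t(s)\le c^2/v^2=(n-1)/m$. In every round $t\le n$, the counts sum to at most $n-1$, so some wrong state meets this condition. Since $v>u$, the algorithm selects a wrong state in all $n$ rounds. Its regret is $nu=\sigma\sqrt{6mn\log n}$. \qed

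\end{document}
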